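# A Sharp Memory Penalty for Limited-Memory BFGS Trust Region Algorithms with a Fixed Initial Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, it is proved that storing more curvature pairs can slow down the limited-memory BFGS method by a factor proportional to their number. The initial matrix is a fixed multiple of the identity. For every sufficiently large odd memory $m$ and every condition number $\kappa\ge\kappa_0(m)$, we construct a strongly convex function of $m+1$ variables with Lipschitz gradient on which the R-linear convergence factor is $1-\Theta(1/(m\kappa))$. Thus the method is asymptotically slower than gradient descent by a factor of order $m$. The run starts with empty memory, takes only full quasi-Newton steps, and achieves exactly the predicted reduction at every step. An upper bound of the same order holds for a nonmonotone adaptive trust region algorithm. Over any finite number of iterations, the lower bound extends to Stiefel manifolds of dimension at least $m+1$, for every smooth retraction and vector transport.

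**Index Terms**—Limited-Memory BFGS, Nonmonotone Adaptive Trust Region Algorithm, R-linear Convergence, Lower Bound, Stiefel Manifold.

## I. Introduction

CONSIDER the minimization problem

$$\min_{x\in M}f(x),\tag{I.1}$$

where $M$ is a Euclidean space or the Stiefel manifold $St(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I_r\}$. Suppose that, on the region of interest, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. For large problems, the Hessian in a trust region model is commonly replaced by a limited-memory BFGS (L-BFGS) matrix built from the last $m$ steps [2], [3].

Ding et al. [1] proposed a nonmonotone adaptive trust region algorithm for this problem and studied its R-linear convergence, assuming a uniform bound on the model Hessians. Their L-BFGS experiment shows an unexpected trend. Memories $2$, $5$ and $10$ require $365$, $437$ and $552$ iterations, and both competing algorithms behave in the same way. For L-BFGS, the available bound on the model Hessian grows linearly with $m$ (see [4], [5]), so the guaranteed rate also deteriorates with $m$. Is this a weakness of the analysis, or can memory really be so harmful?

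Known results suggest a weakness of the analysis. A trust region method with memory one has a rate of the same order as the gradient method. Full BFGS with a Wolfe line search also has asymptotic factor at most $1-\Omega(1/\kappa)$ [6]. The negative results closest to ours concern other effects. Powell [7] showed that conjugate gradients with a wrong initial direction converge only linearly unless they terminate. Das Gupta et al. [8] found strongly convex examples on which nonlinear conjugate gradients are no better than gradient descent. Asl and Overton [9] proved that memory-one BFGS can fail on nonsmooth functions. Kuruzov et al. [10] showed that retaining too much history can prevent certain subspace methods from accelerating. To our knowledge, no lower bound for L-BFGS that grows with $m$ was known.

We show that the whole factor $m$ is real. For the algorithm of Section II-C with inverse initial matrix $\gamma I$ and $\gamma L=10^3$, the worst-case R-linear factor is

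$$1-\Theta\Big(\frac1{m\kappa}\Big)\qquad(m\ge m_0\text{ odd},\ \ \kappa\ge\kappa_0(m)).\tag{I.2}$$

The upper bound (Theorem III.1) is routine. The contribution is the lower bound (Theorem III.2), which also applies to Armijo and strong Wolfe line searches that try the unit step first. Its prefactor depends on $m$ and $\kappa$, and no constant has been optimized. We do not treat even $m$, or the common variant that rescales the initial matrix at every iteration.

As in the nonconvex counterexamples of Powell [11] and Dai [12], we construct the iterates first and the function afterwards. The length of the gradient oscillates slightly, so every stored pair reports high curvature along the gradient, and these $m$ reports add up. We first find an exact orbit with this behavior in a singular limit. A controllability argument then sustains it forever on a strongly convex function, and a finite initial phase reaches it from empty memory.

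## II. Preliminary Preparation

This section fixes the notation, states three published results, and specifies the algorithm. The space is Euclidean until Section IV.

### A. Limited-Memory BFGS Matrices

Let $g_i$ be the gradient at $x_i$, and let $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The inverse Hessian approximation $H_k$ is obtained from $H^0=\gamma I$ by applying

$$H\mapsto V_i^THV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i},$$

for the last $\min\{k,m\}$ pairs, oldest first. Multiplying a pair by a nonzero scalar does not change $H_k$.

Let $S,Y$ have the stored vectors as columns. Let $R$ be the upper triangular part of $S^TY$, including its diagonal $\Lambda$. The two-loop recursion [2], [13] reads

$$R\alpha=S^Tg,\qquad q=g-Y\alpha,\qquad R^Tc=\Lambda\alpha-Y^TH^0q,\tag{II.1}$$

$$H_kg=H^0q+Sc,\qquad g^TH_kg=q^TH^0q+\alpha^T\Lambda\alpha.\tag{II.2}$$

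These formulas hold for every symmetric $H^0$.

A *run* is obtained by prescribing vectors $g_k$ and taking the *full steps* $s_k=-H_kg_k$. No objective function is needed for this. We attach to a run values $f_k$ and numbers $K_{ij},D_{ij}$ by

$$f_k-f_{k+1}=-\tfrac12g_k^Ts_k,\qquad K_{ij}=s_i^Tg_j,\qquad D_{ij}=f_i-f_j-g_j^T(x_i-x_j).\tag{II.3}$$

The *state* at time $k$ consists of $g_k$ and the $m$ stored pairs. Within a state, $g_j$ means $g_k-\sum_{i=j}^{k-1}y_i$ for $k-m\le j\le k$.

### B. Standard Results

**Lemma II.1.** Let $0<\mu\le L/2$. Suppose that countably many triples $(x_i,g_i,f_i)$ satisfy

$$\mu\|x_i-x_j\|^2+L^{-1}\|g_i-g_j\|^2\le D_{ij}\qquad\text{for all }i,j.$$

Then some $\mu$-strongly convex $f$ with $L$-Lipschitz gradient has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.

For finite data this follows from [14, Theorem 4], since $(g_i-g_j)^T(x_i-x_j)=D_{ij}+D_{ji}\ge0$. The Arzelà–Ascoli theorem gives the countable case.

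**Lemma II.2** (Chow–Rashevskii, see [15]). Let $X_1,\dots,X_p$ generate the Lie algebra of a matrix Lie group, and let $W$ be a neighborhood of $I$. Consider paths that start at $I$, stay in $W$, and consist of finitely many arcs $t\mapsto A\exp(\pm tX_j)$. Their endpoints form a neighborhood of $I$.

**Lemma II.3** (Assouad [16], applied to a circle). There are absolute constants $d_0,c_0>0$ and a $4$-periodic map $\chi:\mathbb R\to\mathbb R^{d_0}$ with $\|\chi\|\le1/2$ and

$$c_0|t-t'|^{1/2}\le\|\chi(t)-\chi(t')\|\le|t-t'|^{1/2}\qquad(|t-t'|\le2).$$

### C. Nonmonotone Adaptive Trust Region Algorithm with Limited Memory

The following algorithm uses radius and acceptance rules of the type in [1]. Write $B_k=H_k^{-1}$ and $Pred_k(s)=-g_k^Ts-\frac12s^TB_ks$.

**Algorithm 1**

**Input:** $x_0$, $m\ge1$, $\gamma,\bar\Delta>0$, $\lambda\ge1$, and $\nu,\rho,\theta,\bar\eta\in(0,1)$. Set $C_0=f(x_0)$, $\Delta_{-1}=0$, $k=0$.

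**Step 1.** Stop if $g_k=0$. Let $d=s_{k-1}$ if $k\ge1$ and $-g_k^Ts_{k-1}>\theta\|g_k\|\|s_{k-1}\|$. Otherwise let $d=-g_k$.

**Step 2.** Set $\Delta_k=\min\{\bar\Delta,\max\{-g_k^Td\,\|d\|/(d^TB_kd),\ \lambda\Delta_{k-1}\}\}$.

**Step 3.** Take $s_k=-H_kg_k$ if this has length at most $\Delta_k$. Otherwise take any step in the trust region whose predicted reduction is at least that of the Cauchy point.

**Step 4.** If $C_k-f(x_k+s_k)<\nu\,Pred_k(s_k)$, replace $\Delta_k$ by $\rho\Delta_k$ and return to Step 3.

**Step 5.** Set $x_{k+1}=x_k+s_k$ and $C_{k+1}=\eta_kC_k+(1-\eta_k)f(x_{k+1})$ with $\eta_k\in[0,\bar\eta]$. Update the memory, increase $k$, and return to Step 1.

## III. The Convergence Rate

We prove the upper bound first. The remaining subsections construct the example.

### A. Upper Bound

**Theorem III.1 (R-linear Convergence).** Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $f^*$. Suppose that $\gamma L\ge1$ and $\bar\Delta^2\ge2(f(x_0)-f^*)/L$. Then, for every $m\ge1$, Algorithm 1 satisfies

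$$f(x_k)-f^*\le\Big(1-\frac{c_*}{(m+1)\kappa}\Big)^{\lfloor k/2\rfloor}(f(x_0)-f^*),$$

where $c_*=(1-\bar\eta)\nu\min\{\theta,\rho(1-\nu)\}$.

*Proof:* Take $f^*=0$. Each update of $B$ subtracts a positive semidefinite matrix and adds $yy^T/s^Ty\preceq LI$. Hence $\|B_k\|\le Q:=(m+1)L$, and

$$Pred_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/Q\}.$$

By induction, $f(x_{k+1})\le C_{k+1}\le C_k$. In particular $\bar\Delta\ge\|g_k\|/L$, so Step 2 gives $\Delta_k\ge\theta\|g_k\|/Q$. The actual reduction is at least $Pred_k-L\Delta_k^2/2$, so a rejected radius exceeds $(1-\nu)\|g_k\|/Q$.

Put $a=\nu\min\{\theta,\rho(1-\nu)\}\mu/Q\le1$. Since $\|g_k\|^2\ge2\mu f(x_k)$, we obtain

$$C_k-C_{k+1}\ge(1-\bar\eta)af(x_k),\qquad C_{k-1}-C_k\ge(1-\bar\eta)(C_{k-1}-f(x_k)).$$

Adding these gives $C_{k+1}\le(1-(1-\bar\eta)a)C_{k-1}$. ■

### B. An Exact Orbit of a Limit System

From now on $m\ge m_0$ is odd, where $m_0\ge\max\{51,d_0+2\}$ is an absolute constant. Put

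$$N=m+1,\qquad\beta=(2m+1)^{-1/2}<\tfrac1{10},\qquad\sigma_k=(-1)^k,\qquad E_k=1+\beta\sigma_k,\qquad\bar g_k=g_k/E_k.$$

Split $\mathbb R^m$ orthogonally into a line $\mathbb Rv$, with $\|v\|^2=1/N$, and two spaces of dimension $N/2-1$. Let $\zeta_0,\zeta_2,\dots,\zeta_{N-2}$ be the vertices of a centered simplex in the first space, and $\zeta_1,\zeta_3,\dots,\zeta_{N-1}$ those of one in the second, with $\|\zeta_i\|\le1/N$. Set $z_i=v+\zeta_i$, extended with period $N$.

The only linear relation over a period is $\sum\sigma_iz_i=0$, so any $m$ consecutive $z_i$ form a basis. Also $v^Tz_i=1/N$, and a sum of $t$ consecutive $z_i$ has squared norm at most $t^2/N+1$.

The *limit system* is L-BFGS on $\mathbb R^m\oplus\mathbb Re$, where $\|e\|=1$, with the singular matrix $H^0=\frac12ee^T$. Define

$$\hat K_{ij}=-\beta\sigma_i-\mathbf 1_{\{N\mid i-j\}}-E_j\Big\lceil\frac{i-j}N\Big\rceil.\tag{III.1}$$

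Thus $\hat K_{ij}=-\beta\sigma_i$ for $1\le j-i\le m$, and $\hat K_{jj}=-E_j$.

**Definition III.1.** A state of the limit system at time $k$ is a *model state with frame* $F\in GL_m$ if, for $k-m\le i\le j\le k$ and $i<k$, we have $K_{ij}=\hat K_{ij}$, $e^Tg_j=E_j/\beta$, and the $\mathbb R^m$-component of $s_i$ is $Fz_i$.

**Lemma III.1.** Start from a model state at time $0$. Choose each later $g_k$ by $e^Tg_k=E_k/\beta$ and $K_{ik}=\hat K_{ik}$ for $k-m\le i<k$. Then all states are model states with the same frame, and $K_{ij}=\hat K_{ij}$ for all $i,j\ge0$. The resulting values $\hat D_{ij}$ of $D_{ij}$ satisfy

$$\hat D_{ij}\ge\max\{t/3,\ t^2/(6N)\},\qquad t=|i-j|.\tag{III.2}$$

*Proof:* In a model state, $R=I$ and $e^Ty_i=-2\sigma_i$. Using $\beta^{-1}=(2m+1)\beta$ in (II.1) and (II.2) gives

$$\alpha_i=-\beta\sigma_i,\qquad e^Tq=\beta+\sigma_k,\qquad c_i=\sigma_i\sigma_k,\tag{III.3}$$

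$$g_k^TH_kg_k=\tfrac12(\beta+\sigma_k)^2+m\beta^2=E_k.$$

Therefore $K_{kk}=\hat K_{kk}$ and

$$\sigma_k\sum_{i=k-m}^k\sigma_is_i=-\tfrac12(\beta+\sigma_k)e.\tag{III.4}$$

The $\mathbb R^m$-component of $s_k$ is thus $Fz_k$. The next gradient is uniquely determined and gives a model state.

Adding (III.4) at two consecutive times yields $s_{i+N}=s_i-\beta e$. This proves $K_{ij}=\hat K_{ij}$ for all indices. Finally, write $\hat D_{ij}$ as a sum over the $t$ steps between $j$ and $i$. In either direction, the $l$-th term counted from $j$ is at least

$$(1-\beta)\lceil l/N\rceil-\tfrac12(1+\beta)\ge\tfrac13\lceil l/N\rceil.$$

Summation gives (III.2). ■

On this orbit $(e^Tg_k)^2$ is about $2m$, while each reduction is about $1/2$. This is the source of the factor $m$.

For $F=I$, put $\omega_k=\bar g_{k+1}-\bar g_k\in\mathbb R^m$. By (III.1), these vectors have period $N$, and $(\bar g_{k+N}-\bar g_k)^Tz_i=1$ for all $i$. Hence

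$$\omega_0+\dots+\omega_{N-1}=Nv=z_0+\dots+z_{N-1}.\tag{III.5}$$

For a general frame, the increments of $\bar g_k$ are $F^{-T}\omega_k$.

### C. Steering the Orbit

Given small numbers $u_k$, choose $g_k$ by the following $N$ equations:

$$\begin{gathered}e^Tg_k=E_k/\beta,\qquad g_k^TH_kg_k=E_k,\\ K_{ik}=\hat K_{ik}+u_k\mathbf 1_{\{i=k-m+1\}}\qquad(k-m<i<k).\end{gathered}\tag{III.6}$$

Here $H_k$ depends on $g_k$ through $y_{k-1}$. The linear equations leave only $K_{k-m,k}$ free. Varying it changes only the entry $\alpha_{k-m}$ of $\alpha$, at rate $1-\alpha_{k-1}=E_{k-1}$ in a model state. There, by (II.2),

$$\partial(g_k^TH_kg_k)/\partial\alpha_i=2c_i,\qquad c_{k-m}=-1.\tag{III.7}$$

Thus (III.6) has a nonsingular solution near each model state. A single nonzero $u_k$ will be called a *kick*.

**Lemma III.2.** A small kick $u$ at time $k$ leads back to a model state at time $k+2$, and changes the frame from $F$ to $F\Psi_k(u)$. The map $\Psi_k$ is smooth, depends only on $k$ modulo $N$, and has $\Psi_k(0)=I$. The matrices $\Psi_k'(0)$ generate the Lie algebra $\mathfrak{gl}_m$.

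*Proof:* Only the rows $i_0=k-m$ and $i_1=k-m+1$ of the stored numbers $K_{ij}$, $i\le j$, are disturbed. Both have left the memory at time $k+2$. We compute the effect to first order in $u$.

At time $k$ we have $c_{i_0}=-1$ and $c_{i_1}=1$. By (III.7), both $\alpha_{i_0}$ and $\alpha_{i_1}$ increase by $uE_{k-1}$, and $R_{i_0,k-1}=R_{i_1,k-1}=u$. The number $e^Tq$ is unchanged. So $c_{i_0}$ and $c_{i_1}$ increase by $uE_{k-1}$, and the two contributions to $c_{k-1}$ cancel.

At time $k+1$, equation (III.7) forces $\alpha_{i_1}$ to have its model value. This means $E_{k-1}R_{i_1,k-1}+E_kR_{i_1,k}=0$. Since now $c_{i_1}=-1$, the coefficient $c_{k-1}$ increases by $u$, and $c_k$ decreases by $uE_{k-1}/E_k$.

In an undisturbed run, each $\mathbb R^m$-coordinate of the steps is a periodic sequence in

$$U=\Big\{s\in\mathbb R^{\mathbb Z/N}:\sum\sigma_is_i=0\Big\}.$$

With $\mathbf e_i$ the standard basis of $\mathbb R^{\mathbb Z/N}$, put

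$$a_i=\mathbf e_i+\mathbf e_{i+1},\qquad b_i=\mathbf e_i/E_i-\mathbf e_{i+1}/E_{i+1}.$$

An extra unit term on the right of (III.4) at time $k$ changes the subsequent periodic sequence by $a_k$. The kick therefore acts on $U$ as $I-uE_{k-1}X_k+O(u^2)$, where

$$X_k=a_ka_{k+1}^T+a_{k+1}b_{k-1}^T.$$

Under the isomorphism $\varphi\mapsto(\varphi^Tz_i)_i$ from $\mathbb R^m$ to $U$, this action defines $\Psi_k(u)^T$.

Let $\mathfrak g$ be the Lie algebra generated by the $X_k$ on $U$, and let $P_{ij}=a_ib_j^T$. The $a_i$ span $U$. The $b_j$ span its dual, because their common kernel is spanned by $(E_i)_i\notin U$. So the $P_{ij}$ span $\mathrm{End}(U)$. Call $(i,j)$ *near* if $i-j\equiv0,\pm1\pmod N$. These are exactly the pairs with $\operatorname{tr}P_{ij}=b_j^Ta_i\ne0$. Direct multiplication gives

$$[X_{k+3},X_k]=P_{k+4,k-1}/E_k,$$

$$[P_{ij'},P_{i'j}]=(b_{j'}^Ta_{i'})P_{ij}-(b_j^Ta_i)P_{i'j'}.\tag{III.8}$$

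Thus $\mathfrak g$ contains all $P_{ij}$ with lag $i-j\equiv5$. By (III.8), an available lag can be increased by $4$, $5$ or $6$, provided the result is not $0,\pm1$. This gives the lags $13,\dots,N-2$, then $2,3,4$ after passing $N$, and then $6,\dots,12$. Hence $\mathfrak g$ contains every $P_{ij}$ that is not near.

Now apply (III.8) to near pairs $(i,j)$ and $(i',j')$ with $j,j'$ at cyclic distance at least three. It shows that all near $P_{ij}$ are proportional modulo traceless elements of $\mathfrak g$. So $\mathfrak g$ contains all traceless maps. Since $\operatorname{tr}X_k=1$, it equals $\mathrm{End}(U)$. ■

We return to the true method on $\mathbb R^N$. For small $\varepsilon>0$, put

$$\gamma=\varepsilon^2/2,\qquad\varrho=\beta\varepsilon,\qquad\tau_k=(1-\varrho^2)^{k/2}.$$

In the rest of the construction, constants in $O(\cdot)$ depend only on $m$. The symbol $o(1)$ refers to $\varepsilon\to0$ with all other parameters fixed, uniformly in time.

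**Definition III.2.** A state at time $k$ is *regular* if, for $k-m\le i\le j\le k$ and $i<k$,

$$|K_{ij}/\tau_k^2-\hat K_{ij}|\le\varepsilon,\qquad\|\bar g_k\|=\tau_k/\varrho,\qquad\|\bar g_j-\bar g_k\|\le A_m\tau_k.$$

Its *frame* is the linear map $F:\mathbb R^m\to\mathbb R^N$ with $s_i=\tau_kFz_i$ for the stored steps.

Let $z_i^*$ be the basis dual to $z_{-m},\dots,z_{-1}$. The *target state* at time $0$ is

$$s_i=z_i,\qquad y_i=z_i^*-2\sigma_ie/\varepsilon,\qquad g_0=\Gamma e-\beta\sum_{i=-m}^{-1}\sigma_iz_i^*,\tag{III.9}$$

where $\Gamma>0$ is fixed by $\|\bar g_0\|=1/\varrho$. It has $K_{ij}=\hat K_{ij}$ for $i\le j$, and $\bar g_j-\bar g_0=O(1)$. Choose $A_m$ larger than this bound and than $2\sum_{i=0}^{N-1}(\|\omega_i\|+1)$. Then the target state is regular, and it remains so under small changes of its pairs.

**Lemma III.3.** For each $\delta_1\in(0,1)$ there is $\delta_2>0$ with the following property. Fix $\delta>0$, then a sufficiently large multiple $T$ of $N$, then a sufficiently small $\varepsilon$. Suppose the state at time $k\in N\mathbb Z$ is regular with frame $F$. Let $J$ be a linear isometry from $\mathbb R^m$ onto $g_k^\perp$, let $G:\mathbb R^m\to g_k^\perp$ be linear, and assume $\|F-J\|,\|G-J\|\le\delta_2$. Then the run can be continued for $T$ steps so that:

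(a) For $k<i\le k+T$,
$$\|\bar g_i\|=\tau_i/\varrho,\qquad g_i^Ts_i=-\tau_i^2E_i,\qquad|g_i^Ts_{i-1}|=\beta\tau_i^2.$$

(b) For $k\le i<k+T$,
$$\|s_i/\tau_k-Jz_i\|\le\delta_1,\qquad\|(\bar g_{i+1}-\bar g_i)/\tau_k-J\omega_i\|\le\delta_1.$$

(c) For $0\le t\le T$,
$$\|(x_{k+t}-x_k)/\tau_k-tGv\|\le\delta^2T,\qquad\|(\bar g_{k+t}-\bar g_k)/\tau_k-tG^{-T}v\|\le\delta^2T.$$

(d) The final state is regular, and its frame is within $\delta^2$ of $G$.

*Proof:* Identify $g_k^\perp$ with $\mathbb R^m$ through $J$. First consider the limit system, with kicks separated by at least $N$ steps.

We have $\Psi_j(t/l)^l\to\exp(t\Psi_j'(0))$ as $l\to\infty$. By Lemmas II.2 and III.2, if $\delta_2$ is small, finitely many arbitrarily small kicks move the frame arbitrarily close to $G$. All intermediate frames stay in a prescribed neighborhood of $I$. By compactness, a finite list of kick sequences achieves a given accuracy for all $F$ and $G$.

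The increment $\bar g_{i+1}-\bar g_i$ lies in $\mathbb R^m$ and is determined by its products with $s_{i-m+1},\dots,s_i$. These products are $K_{l,i+1}/E_{i+1}-K_{li}/E_i$, which are close to their model values. Hence (b) holds with $\delta_1/2$ in place of $\delta_1$. After the last kick the frame is constant. By (III.5), for large $T$, both (c) and the frame estimate in (d) hold with $\delta^2/2$ in place of $\delta^2$.

For the true method, take $e=g_k/\|g_k\|$ and use the coordinates

$$s=\tau_k(s'+\varepsilon s''e),\qquad g=\tau_k(g'+\varepsilon^{-1}g''e),\qquad s',g'\perp e.$$

They preserve the products $s^Tg$ up to the factor $\tau_k^2$, and turn $H^0$ into $\frac12\operatorname{diag}(\varepsilon^2I_m,1)$. In these coordinates, the regular states under consideration are bounded, and all their limit points as $\varepsilon\to0$ are model states.

At time $i$, use (III.6) with its first equation replaced by $\varepsilon\|g_i\|=\tau_iE_i/\beta$, and its other right-hand sides multiplied by $\tau_i^2$. Since $\varepsilon\|g\|/\tau_k=(g''^2+\varepsilon^2\|g'\|^2)^{1/2}$, these equations are smooth at $\varepsilon=0$ and reduce there to (III.6). Apply the implicit function theorem $T$ times. It gives a run that satisfies (a) and is uniformly within $o(1)$ of a limit run in these coordinates.

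In the original coordinates, the $e$-components of the steps are $o(1)\tau_k$. The same holds for the increments of $\bar g_i$, because the norms are prescribed and the components orthogonal to $e$ are bounded. This proves (b), (c) and the frame estimate.

Regularity at time $k+T$ follows from (a), (b) and the prescribed products, except for the free entry $K_{k+T-m,k+T}$. In the last window, the other entries equal $\tau_{k+T}^2(\hat K_{ij}+O(\varepsilon^2))$, and

$$\varepsilon^2g_i^Tg_j=\tau_{k+T}^2\big(E_iE_j/\beta^2+O(\varepsilon^2)\big).$$

The nonsingular equation for the free entry involves only these numbers. Its normalized error is therefore $O(\varepsilon^2)\le\varepsilon$. ■

### D. An Infinite Slow Run

Our aim is the interpolation inequality

$$\|x_i-x_j\|^2+\varepsilon^2\|g_i-g_j\|^2\le2000\,D_{ij}.\tag{III.10}$$

The iterates will move on a slowly shrinking sphere, with $\bar g_k$ close to $x_k$. A close return to an earlier point would violate convexity, and Lemma II.3 is used to prevent this.

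**Lemma III.4.** Let $\varepsilon$ be small. From every state with the gradient in (III.9) and pairs sufficiently close to those in (III.9), there is an infinite run satisfying (III.10) for all $i,j\ge0$, and

$$\|x_k\|,\|g_k\|\le\frac{2\tau_k}\varrho,\qquad f_k=\frac{\tau_k^2}{2\varrho^2}+O(\tau_k^2),\qquad|g_{k+1}^Ts_k|\le\frac{|g_k^Ts_k|}{\sqrt m}.\tag{III.11}$$

*Proof:* We choose $\delta_1$ small in terms of $m$, then $\delta\ll\min\{\delta_1,\delta_2\}$, then $T$ large, and finally $\varepsilon$ small. Lemma III.3 will be applied at times $0,T,2T,\dots$.

Its part (a) fixes the values $f_k=-\frac12\sum_{i\ge k}g_i^Ts_i$ in advance. Together with $g_0^Ts_0=-E_0+o(1)$, it gives the last two assertions of (III.11).

*Step 1: The reference curve.* Let $\tilde\chi$ be the piecewise linear interpolant of $\chi$ with mesh $\varrho^{3/2}$. Its error is at most $\varrho^{3/4}$, and its slope is at most $\varrho^{-3/4}$. With $\phi=2\varrho t/\sqrt N$, define vectors in $\mathbb R^N$, padded with zeros, by

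$$\xi(t)=\Big(\tfrac12\cos\phi,\ \tfrac12\sin\phi,\ \tilde\chi(\varrho^2t),\ \sqrt{\tfrac34-\|\tilde\chi(\varrho^2t)\|^2}\Big),\qquad w(t)=\frac{(-\sin\phi,\cos\phi)}{\sqrt N}.$$

Then $\|\xi\|=1$, $w\perp\xi$, and $\xi'=\varrho(w+o(1))$ almost everywhere. For an absolute constant $c_1>0$,

$$\|\xi(t+l)-\xi(t)\|^2\ge c_1\varrho^2\max\{T^2/N,\ l\}\qquad(T/2\le l\le2\varrho^{-2}).\tag{III.12}$$

Indeed, for $l\le1/\varrho$, the first two coordinates contribute at least $\varrho^2l^2/(4N)$, and we may assume $T\ge8N$. For $l>1/\varrho$, the coordinates $\tilde\chi$ contribute at least $c_0^2\varrho^2l/4$, and $l\ge T^2/N$.

*Step 2: Tracking.* Put $p_k=\bar g_k-x_k$ and $\psi_k=\frac12\|x_k\|^2-f_k$. At each time $k\in T\mathbb Z$ we maintain a regular state, a parameter $t_k$ and a sign $\pi\in\{0,\pm1\}$ such that

$$\begin{gathered}\|x_k-\tau_k\xi(t_k)/\varrho\|\le2\delta^2\tau_kT,\\ \|p_k-\pi\delta\tau_kTw(t_k)\|\le3\delta^2\tau_kT,\qquad|\psi_k|\le2\delta\tau_k^2T^2.\end{gathered}\tag{III.13}$$

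We also keep the frame within $A'_m\delta$ of an isometry onto $\xi(t_k)^\perp$ that sends $v$ to $w(t_k)$. The constant $A_m'$ is determined below. Initially, choose coordinates with $\xi(0)=e$, $w(0)=v$ and $x_0=e/\varrho$. Since $p_0,\psi_0=O(1)$, all conditions hold with $t_0=\pi=0$.

Assume them at time $k$, and write $w=w(t_k)$. Let $\pi'=1$ if $\psi_k\ge0$, and $\pi'=-1$ otherwise. For $\ell\in[1/2,2]$, put $x^+=\tau_{k+T}\xi(t_k+\ell T)/\varrho$. Let $v_x,v_g$ be the projections onto $g_k^\perp$ of

$$\frac{x^+-x_k}{\tau_kT},\qquad\frac{x^+-\bar g_k}{\tau_kT}+\pi'\delta w.$$

The points $x^+,x_k,\bar g_k$ have norms $\tau_k(1/\varrho+o(1))$ and mutual distances $O(\tau_kT)$. Also $g_k/\|g_k\|=\xi(t_k)+o(1)$. So the projections discard only $o(1)$, and

$$v_x=\ell w+O(\delta^2),\qquad v_g=(\ell+(\pi'-\pi)\delta)w+O(\delta^2).$$

By continuity, some $\ell=1+O(\delta)$ gives $v_x^Tv_g=1/N$.

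Change the maintained isometry by $o(1)$ to an isometry $J$ onto $g_k^\perp$, and set

$$G=Nv_xv^T+(I-Nv_xv_g^T)J(I-Nvv^T).$$

Then $Gv=v_x$, $G^Tv_g=v$ and $G-J=O(\delta)$, with a constant independent of $A_m'$. Take $A_m'$ to be that constant plus one. Lemma III.3 now reproduces the frame condition and the first two inequalities of (III.13), with $t_{k+T}=t_k+\ell T$ and sign $\pi'$.

For the third inequality, note that $\psi_{i+1}-\psi_i=-p_i^Ts_i+O(\tau_i^2)$. Part (c) gives

$$p_{k+t}=\delta\tau_k\big((T-t)\pi+t\pi'\big)w+O(\delta^2\tau_kT),$$

and part (b) gives $w^Ts_i=\tau_k(1/N+O(\delta_1))$. Thus $Z_k=\psi_k/(\delta\tau_k^2T^2)$ satisfies

$$Z_{k+T}-Z_k=-\frac{\pi+\pi'}{2N}+O(\delta_1).$$

Each such change has magnitude less than one. If $|Z_k|>1$, then $Z_{k-T}$ had the same sign, so $\pi=\pi'$ and $|Z|$ decreases. Hence $|Z_{k+T}|\le2$, which closes the induction.

Interpolate $t_k$ linearly between multiples of $T$. At all times we then have

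$$x_k=\frac{\tau_k\xi(t_k)}\varrho+O(\delta\tau_kT),\qquad p_k=O(\delta\tau_kT),\qquad\psi_k=O(\delta\tau_k^2T^2).\tag{III.14}$$

This completes the proof of (III.11). To verify (III.10), write $t=|i-j|\ge1$, $\tau=\max\{\tau_i,\tau_j\}$ and $d=\|x_i-x_j\|$.

*Step 3: The case $t\le T$.* At most two applications of Lemma III.3 are involved, and their isometries can be taken to differ by $o(1)$. For $l$ between $i$ and $j$, use part (b) in the identity

$$g_j^Ts_l=E_j\big(\bar g_l^Ts_l+(\bar g_j-\bar g_l)^Ts_l\big).$$

It gives $K_{lj}=\tau^2(\hat K_{lj}+O(\delta_1)(1+|l-j|))$. By (III.2),

$$D_{ij}=\tau^2(\hat D_{ij}+O(\delta_1)t^2)\ge\tau^2\hat D_{ij}/2.$$

Moreover, $d^2\le2\tau^2(t^2/N+1)$ and $\varepsilon\|g_i-g_j\|\le(2+o(1))\tau$. So the left side of (III.10) is at most $33\tau^2\hat D_{ij}\le66D_{ij}$.

*Step 4: The case $t>T$.* There is an absolute constant $c_2>0$ with

$$d^2\ge c_2\max\{\tau^2T^2/N,\ |f_i-f_j|\}.\tag{III.15}$$

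For $t\le\varrho^{-2}$, this follows from (III.12) and (III.14), since $\min\{\tau_i,\tau_j\}\ge\tau/2$ and $|f_i-f_j|\le\tau^2t$. For larger $t$, comparison of the norms gives $d\ge\tau/(3\varrho)$, while $|f_i-f_j|\le\tau^2/\varrho^2$.

Substituting $g_j=E_j(x_j+p_j)$ into $D_{ij}$ yields

$$D_{ij}=\tfrac12E_jd^2-\beta\sigma_j(f_i-f_j)-E_j(\psi_i-\psi_j)-E_jp_j^T(x_i-x_j).$$

Choose the absolute constant $m_0$ so that $\beta\le c_2/10$. By (III.14) and (III.15), the last two terms are $O(\delta)d^2$. Hence $D_{ij}\ge d^2/4$. Finally, $\varepsilon\|g_i-g_j\|\le3\varepsilon d+3\tau\le d$, so the left side of (III.10) is at most $8D_{ij}$. ■

### E. Starting from Empty Memory

In this subsection the stored pairs are numbered $1,\dots,m$, oldest first. Call a memory *admissible* if, after rescaling its pairs,

$$s_i^Ty_j=\delta_{ij},\qquad\|s_i\|^2<100,\qquad\gamma\|y_i\|^2<100.$$

A *block* is a run of one or two steps that starts with a freely chosen nonzero gradient and ends with gradient zero. For now, consecutive blocks share only their memory. They will be joined in Theorem III.2.

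**Lemma III.5.** For small $\varepsilon$, finitely many blocks lead from empty memory to the pairs in (III.9), up to an orthogonal transformation. The memory is admissible after every block.

*Proof:* We use two kinds of moves.

*Changes of basis.* The block with gradients $(g,0)$ appends the pair $(Hg,g)$. In a full admissible memory, $g=y_1$ simply moves the oldest pair to the end. By (II.1) and (II.2), the block with gradients $(y_1,ty_2,0)$, $t\ne0$, replaces the two oldest pairs by

$$(s_1,\ y_1-ty_2),\qquad(s_2+ts_1,\ y_2).$$

So we can perform shears between cyclically adjacent columns. Their generators generate $\mathfrak{sl}_m$. By Lemma II.2, we can pass from $(S,Y)$ to $(SA,YA^{-T})$ whenever $A$ is joined to $I$ by a path in $SL_m$ along which the memory is admissible.

*Planar moves.* Suppose that $s_2,\dots,s_m$ are orthogonal and $y_i\parallel s_i$ for $i\ge2$. Their orthogonal complement is an $H$-invariant plane containing the first pair. Up to an isometry of this plane, that pair is determined by

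$$a=\gamma\|y_1\|^2,\qquad b=\|s_1\|^2/\gamma,\qquad ab\ge1.$$

Call it *straight* if $ab=1$. The trace of $H/\gamma$ on the plane is $b(1+a)$. Taking $g$ to be its leading eigenvector *straightens* the pair, with a new value of $b$ in $[b(1+a)/2,\ b(1+a)]$. For a straight pair, $H/\gamma$ has eigenvalues $b$ and $1$ on the plane. A suitable $g$ then *tilts* the pair to

$$a'=(1-\vartheta)/b+\vartheta,\qquad b'=(1-\vartheta)b+\vartheta,\qquad\vartheta\in[0,1].\tag{III.16}$$

Begin with $m$ one-step blocks with orthogonal gradients. They give orthogonal straight pairs with $b_1=\dots=b_m=1$.

Suppose all $b_i$ equal $b$, where $1\le b\le9/\gamma$. Tilt the first pair with $\vartheta=1/2$. By a diagonal change of basis, divide $b_1$ by $8$ and multiply $b_2$ by $8$. Now $a_1\in[4,8]$ and $b_1\in[b/16,b/8]$, so straightening gives $b_1\ge5b/32$. Equalize the $b_i$ by another diagonal change. Their product has grown by a factor of at least $5/4$.

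Varying the parameters $(1/2,8)$ continuously to $(0,1)$ gives every factor in $[1,5/4]$. Throughout, $a_i\le8$ and $b_i\le8b$, so the memory is admissible. After a final diagonal change, we can therefore reach orthogonal straight pairs with any prescribed lengths $\|s_i\|\in[\sqrt\gamma,3]$.

It remains to connect (III.9) to such a memory, which we do backwards. Under changes of basis, the vector $\varepsilon SY^Te=2z_0$ is invariant. Move the first column of $S$ along the segment from $z_{-m}$ to

$$z_0=-\sum_{i=-m}^{-1}\sigma_iz_i.$$

This is a path of shears, along which $\varepsilon Y^Te$ moves linearly to $(2,0,\dots,0)^T$. Next apply Gram–Schmidt orthogonalization continuously, without normalization. Finally, double the first column and halve the second. Along these paths $\|s_i\|\le2$ and $\|y_i\|\le2/\varepsilon+O(1)$, so the memory is admissible.

The result has the form required for planar moves. Its step lengths are positive and independent of $\varepsilon$, and its first pair has $a=1/2+o(1)$ and $\gamma b=4\|z_0\|^2$. By (III.16), this pair is a tilt of the straight pair with parameter $(b-1)/(1-a)$, whose length lies in $[\sqrt\gamma,3]$. Since changes of basis are reversible, the proof is complete. ■

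### F. Lower Bound

**Theorem III.2 (Sharp Dependence on the Memory).** There is an absolute constant $m_0$ such that, for each odd $m\ge m_0$, there is $\kappa_0(m)$ with the following property. Let $\kappa\ge\kappa_0(m)$, $\gamma>0$, $L=10^3/\gamma$ and $\mu=L/\kappa$. Then there are a $\mu$-strongly convex function $f:\mathbb R^{m+1}\to\mathbb R$ with $L$-Lipschitz gradient and a point $x_0$ for which full-step L-BFGS, started with empty memory and using $H^0=\gamma I$, satisfies

$$f(x_k)-f^*\ge c(m,\kappa)\Big(1-\frac{4\cdot10^6}{(2m+1)\kappa}\Big)^k(f(x_0)-f^*)\qquad(k\ge0),\tag{III.17}$$

with $c(m,\kappa)>0$. At every iteration,

$$f(x_k)-f(x_{k+1})=Pred_k(s_k)=-\tfrac12g_k^Ts_k,\qquad|g_{k+1}^Ts_k|\le m^{-1/2}|g_k^Ts_k|.\tag{III.18}$$

For any values of its remaining parameters, the example can be scaled so that Algorithm 1 generates these iterates and the hypotheses of Theorem III.1 hold.

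*Proof:* Put $\varepsilon=2000/\sqrt\kappa$. Multiplying the objective by a constant reduces the claim to $\gamma=\varepsilon^2/2$.

Take the blocks of Lemma III.5, say $P$ of them, in coordinates in which they end at the pairs (III.9). For small $h>0$, multiply the gradients of block $l$ by $h^l$. Replace the terminal zero of each block by the first gradient of the next. After the last block, use $h^{P+1}$ times the gradient in (III.9). This prescribes one run from empty memory.

The formulas (II.1) and (II.2) are continuous, and $H_k$ is invariant under rescaling of pairs. By induction, the steps and gradients of block $l$, divided by $h^l$, converge to those of the original block as $h\to0$. The rescaled final pairs converge to (III.9). For small $h$ we may thus append the run of Lemma III.4, translated and scaled by $h^{P+1}$. Extend its values $f_k$ backwards by (II.3).

Inequality (III.10) holds when both points belong to the appended run. Suppose instead that the earlier point belongs to block $l$. In the original block, the steps and gradient differences are biorthogonal and the last gradient is zero. Hence, for two of its points,

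$$D_{ij}=\tfrac12\sum s_t^Ty_t,$$

where the sum is over the one or two steps between them. Admissibility gives (III.10) there, with $1200$ in place of $2000$.

After division by $h^l$, all points beyond block $l$ converge uniformly to its terminal point, and their gradients converge to zero. Their value differences, divided by $h^{2l}$, also converge to zero. The uniformity follows from (III.11). So (III.10) holds for all pairs of indices when $h$ is small.

Lemma II.1 now supplies $f$, with $\mu=1/2000$ and $L=2000/\varepsilon^2$. The iterates converge, with $g_k\to0$ and $f_k\to0$, so $f^*=0$. Since

$$\varrho^2=\frac{4\cdot10^6}{(2m+1)\kappa},$$

equation (III.11) gives (III.17). The equalities in (III.18) are (II.3). The inequality follows from (III.11), and from $g_{k+1}^Ts_k=0$ in the original blocks.

For small $h$ we also have $\|s_k\|<\|s_0\|$ for all $k\ge1$. Replace $f(x)$ by $t^2f(x/t)$, with $t$ so small that $\|s_0\|<\bar\Delta$ and the hypotheses of Theorem III.1 hold. Algorithm 1 starts with $\Delta_0=\gamma\|g_0\|=\|s_0\|$. Each full step is feasible, and it is accepted because $C_k\ge f(x_k)$. Hence the radius never decreases, and the algorithm follows the constructed run. ■

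Theorems III.1 and III.2 prove (I.2). They also compare memories on one and the same function. For all sufficiently small relative accuracies $\mathrm{tol}$, memory $m$ needs $\Omega(m\kappa\log(1/\mathrm{tol}))$ iterations on it, whereas memory one needs only $O(\kappa\log(1/\mathrm{tol}))$.

By (III.18), every unit step satisfies the Armijo condition with any constant at most $1/2$, and the strong Wolfe curvature condition with any constant at least $m^{-1/2}$. A line search that tries the unit step first and uses these tests therefore produces the same iterates.

## IV. Orthogonally Constrained Problems

Equip $St(n,r)$ with any smooth Riemannian metric, retraction $\mathcal R$ and vector transport $\mathcal T$ [17]. In Algorithm 1, replace $x+s$ by $\mathcal R_X(s)$ and use Riemannian gradients. After each accepted step, transport the stored vectors and append the pair

$$\big(\mathcal T_ss,\ \ \operatorname{grad}f(\mathcal R_X(s))-\mathcal T_s\operatorname{grad}f(X)\big).$$

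A nonconstant function cannot be geodesically convex on a compact connected manifold, so convexity is imposed near the initial level set.

**Theorem IV.1.** Let $m,\kappa,\gamma,\mu,L$ be as in Theorem III.2, and suppose $nr-r(r+1)/2\ge m+1$. For every integer $k_{\max}$ there are a $C^\infty$ function on $St(n,r)$ and a starting point with the following properties.

(a) The initial level set lies in a geodesically convex ball on which the Hessian is between $\frac\mu2I$ and $2LI$.

(b) For $k\le k_{\max}$, Algorithm 1 takes full steps and satisfies (III.17) with prefactor $c(m,\kappa)/2$.

*Proof:* Extend the function of Theorem III.2 to dimension $\dim St(n,r)$ by adding $\frac\mu2\|\cdot\|^2$ in the extra variables, and mollify it. The resulting smooth function $\tilde f$ has Hessian between $\mu I$ and $LI$, and is as close as desired to the original in $C^1$ on bounded sets. Translate its minimizer and minimum to zero.

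In normal coordinates at any point of the manifold, consider $f_h(x)=h^2\tilde f(x/h)$. Its coordinate gradient has norm at most $L\|x\|$, and the Christoffel symbols are $O(\|x\|)$. So the Hessian bounds in (a) hold on a small convex ball whose radius does not depend on $h$. Outside this ball, blend $f_h$ smoothly into a positive constant. Scale the starting point by $h$. Its value is $O(h^2)$, so its level set lies in the ball for small $h$.

In the coordinates $x/h$, the metric, retraction and transport converge on bounded sets to the Euclidean metric, addition and the identity. Hence any fixed number of full steps, with their normalized values, approach those of Theorem III.2 as $h$ and the mollification width tend to zero. The first radius still equals $\|s_0\|$. The strict inequalities $\|s_k\|<\|s_0\|$ for $k\ge1$ and $f(x_k)-f(x_{k+1})>\nu\,Pred_k(s_k)$ persist. So the full steps are accepted, and (b) follows. ■

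## V. Conclusion

This paper determines how the worst-case linear rate of an L-BFGS trust region algorithm depends on its memory, for a fixed initial matrix with $\gamma L=10^3$, large odd $m$ and sufficiently large $\kappa$. The factor is $1-\Theta(1/(m\kappa))$. The loss occurs even though the model predicts every reduction exactly, so neither monotone nor nonmonotone ratio tests detect it. Over any finite horizon, no smooth choice of retraction or transport on the Stiefel manifold removes it. The result concerns the worst case and does not by itself explain the small-memory experiment in [1]. Even memories, the size of $\kappa_0(m)$, and initial matrices rescaled at every iteration are not settled here.

## References

[1] X. Ding, P. Wen, X. Yi, H. Mei, Y. Qin, and Q. Luo, "Research on trust region algorithms for orthogonally constrained optimization problems," 2025.

[2] J. Nocedal, "Updating quasi-Newton matrices with limited storage," Mathematics of Computation, vol. 35, pp. 773–782, 1980.

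[3] D. C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," Mathematical Programming, vol. 45, pp. 503–528, 1989.

[4] O. Burdakov, L. Gong, S. Zikrin, and Y. Yuan, "On efficiently combining limited-memory and trust-region techniques," Mathematical Programming Computation, vol. 9, pp. 101–134, 2017.

[5] Y. Diouane, M. L. Habiboullah, A. Khouna, and D. Orban, "Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness," arXiv:2609.33238, 2026.

[6] L. Ding, Q. Jin, J. Yang, and B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.

[7] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," Mathematical Programming, vol. 11, pp. 42–49, 1976.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

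[9] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," arXiv:1810.00292, 2018.

[10] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

[11] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in Numerical Analysis, Lecture Notes in Mathematics, vol. 1066. Springer, 1984, pp. 122–141.

[12] Y.-H. Dai, "A perfect example for the BFGS method," Mathematical Programming, vol. 138, pp. 501–530, 2013.

[13] R. H. Byrd, J. Nocedal, and R. B. Schnabel, "Representations of quasi-Newton matrices and their use in limited memory methods," Mathematical Programming, vol. 63, pp. 129–156, 1994.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, vol. 161, pp. 307–345, 2017.

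[15] A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint. Springer, 2004.

[16] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bulletin de la Société Mathématique de France, vol. 111, pp. 429–448, 1983.

[17] P.-A. Absil, R. Mahony, and R. Sepulchre, Optimization Algorithms on Matrix Manifolds. Princeton University Press, 2008.
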